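# Kenyon cells are asymptotically optimal hash units for Poisson spikes with exponential rates

Claude

*Autonomous unpublished manuscript*

**The fruit fly hashes an odor by summing small random sets of inputs and keeping the largest sums. This wiring is usually regarded as a cheap substitute for a dense Gaussian projection. We ask which hash function is best for the inputs the fly receives, modeled as independent Poisson spike counts with exponentially distributed rates. In this model we find the optimal locality-sensitivity exponent in closed form. It is strictly better than that of Gaussian projections: 0.17 against 0.33 for two sniffs of one odor at a mean of one spike per input. The fly's algorithm attains it as the fraction $\kappa$ of active cells tends to zero, provided each cell has $o(\log(1/\kappa))$ inputs and there are enough input channels. We also prove a converse. In any scheme that attains the exponent, almost all collisions of similar inputs are covered by a few cells per hash unit, each of which thresholds an unweighted sum of a few inputs.**

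In the fly's olfactory circuit, about 50 types of projection neurons drive about 2000 Kenyon cells. Each Kenyon cell adds up roughly six inputs, and inhibition silences all but the most strongly driven cells. Dasgupta, Stevens and Navlakha (*1*) recognized the surviving cells, the odor's "tag", as a locality-sensitive hash (LSH). In their experiments, sparse binary projections did about as well as dense Gaussian ones and needed less arithmetic.

They also record a fact that their analysis does not use: the firing rates entering the circuit are exponentially distributed (*1, 2*). Moreover, a Kenyon cell sees those rates only through spikes. Suppose we could design any hash function for such inputs, with no limit on wiring or computation. Could we do better than the fly? If not, could we do equally well in a really different way?

**Our contributions.** For independent Poisson counts with exponential rates, and at the level of the hashing exponent, the answer to both questions is no.

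1. We determine the best exponent over all hash functions. The fly's full algorithm, including winner-take-all, attains it in the sparse limit (Theorem 1).
2. We show that it is strictly smaller than the exponent of optimal angular LSH (*3*). This gives faster nearest-neighbor search on such data (Proposition 1 and Corollary 1).
3. We prove a structure theorem, uniform in the dimension, for arbitrary rarely active hash units. Apart from a part with a strictly worse exponent, every such unit is covered by a few Kenyon cells (Theorem 2 and Corollary 2).

Complete proofs are in the Supplement.

**Spike counts, tags, and the hashing exponent.** Fix a mean spike count $\lambda>0$ and a similarity $\omega\in(0,1]$. A *similar pair* $x,x'\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$, is generated independently in each of the $d$ channels. Draw standard complex Gaussians $G,G'$ with correlation $\omega$, and set $\xi=|G|^2$ and $\xi'=|G'|^2$. These rates are exponential with mean 1 and have correlation $\omega^2$ (*4*). Given the rates, the two counts are independent Poisson variables with means $\lambda\xi$ and $\lambda\xi'$.

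When $\omega=1$, the pair is simply two sniffs of the same odor. An *unrelated* input $x''$ is an independent copy of $x$.

**Definition 1.** *A tag scheme is a map $H$, possibly random but independent of the inputs, that assigns to each vector in $\mathbb N^d$ a set of $k$ out of $m$ units. Its overlaps are*
$$P_{\rm near}=\tfrac1k\,\mathbb E|H(x)\cap H(x')|,\qquad P_{\rm far}=\tfrac1k\,\mathbb E|H(x)\cap H(x'')|.$$
*Its exponent is $\log P_{\rm near}/\log P_{\rm far}$.*

For $k=1$ this is the usual LSH exponent, and smaller is better (*5*). The scheme may depend on $\lambda$ and $\omega$.

In the *fly's scheme*, $M$ is an $m\times d$ binary matrix whose rows are independent, uniformly random $s$-subsets of the channels. The tag consists of the indices of the $k$ largest entries of $y=Mx$, with any rule for ties. Rescaling the input or subtracting its mean does not change the order of these entries.

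**Deriving the optimal exponent.** Define
$$\rho=\frac{2\log\left(1+\frac1{(1+\omega)\lambda}\right)}{\log\left(1+\frac1\lambda\right)}-1 .$$

**Theorem 1.** *Fix $\lambda$ and $\omega$.*

*(a) In every dimension, every tag scheme satisfies $P_{\rm near}\le P_{\rm far}^{\,\rho}$.*

*(b) Suppose that $\kappa=k/m\to0$, that $s=o(\log(1/\kappa))$, and that $d\ge 8s\,\kappa^{-1/s}$. Then the fly's scheme has*
$$P_{\rm far}=\kappa^{1+o(1)},\qquad P_{\rm near}=\kappa^{\rho+o(1)}.$$

The circuit needs no knowledge of $\lambda$ or $\omega$, so one sequence of circuits is optimal for every fixed sniff duration and similarity. The expansion can also be nearly exponential. Write $\ell=\log(1/\kappa)$. Whenever $\ell\to\infty$ and $\ell=o(d)$, the choice $s=\lceil 2\ell/\log(d/\ell)\rceil$ eventually meets the conditions.

**Sparse binary vs. dense Gaussian projections (Table 1).** Corresponding counts in a similar pair have correlation $r=\omega^2\lambda/(1+\lambda)$. In high dimension this is also the cosine between the centered inputs. Optimal LSH for angular distance (*3*) therefore has exponent
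$$\rho_G=\frac{1-r}{1+r}.$$
Transforming the counts first, for example by a square root, does not close the gap.

**Proposition 1.** *For all $\lambda$ and $\omega$, we have $\rho<\rho_G$. Apply a fixed function to each count, so that the result has mean zero and finite positive variance. Then apply an i.i.d. Gaussian matrix and winner-take-all. As $d\to\infty$ with $m,k$ fixed, $P_{\rm far}\to\kappa$ and $\lim P_{\rm near}\le\kappa^{\rho_G}$.*

**Table 1: Hashing exponents (smaller is better).**

| Mean count $\lambda$ | Rate correlation $\omega^2$ | Gaussian, $\rho_G$ | Fly, $\rho$ |
|---|---|---|---|
| 0.01 | 1 | 0.980 | 0.704 |
| 0.1 | 1 | 0.833 | 0.494 |
| 1 | 1 | 0.333 | 0.170 |
| 10 | 1 | 0.048 | 0.024 |
| 1 | 1/2 | 0.600 | 0.330 |

The contrast is sharp when spikes are scarce. As $\lambda\to0$, the Gaussian saving $1-\rho_G$ is asymptotic to $2\omega^2\lambda$. The fly's saving $1-\rho$ is asymptotic to $2\log(1+\omega)/\log(1/\lambda)$.

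**Corollary 1.** *Fix $\lambda,\omega$ and $\varepsilon>0$. Store $N$ independent inputs from the model, with $N\to\infty$ and $d/\log N\to\infty$. Suppose a query forms a similar pair with one of them and is independent of the others. Its partner can be found with probability at least $0.9$ in time $O(dN^{\rho+\varepsilon})$, using space $O(dN+N^{1+\rho+\varepsilon})$.*

**Every optimal hash contains Kenyon cells.** A hash unit is described by the set $A\subseteq\mathbb N^d$ of inputs that activate it. If $\Pr[x\in A]=a$, the proof of Theorem 1 gives $\Pr[x,x'\in A]\le a^{1+\rho}$. We now describe the units that come close to this bound.

Call a set of the form $\{x:\sum_{i\in S}x_i\ge b\}$ a *Kenyon cell* with $|S|$ inputs.

**Theorem 2.** *There is a constant $C=C(\lambda,\omega)$ such that the following holds in every dimension. Let $0<\varepsilon\le1/4$ and $\delta=C\varepsilon\log(1/\varepsilon)$. Let $A\subseteq\mathbb N^d$ be any set of probability $0<a\le e^{-1/\varepsilon}$. Then there are at most $a^{-\delta}$ Kenyon cells, each with at most $\delta\log(1/a)$ inputs and firing probability at most $a^{1-\delta}$, such that*
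$$\Pr[\,x\in A,\ x'\in A,\ \text{and none of these cells fires on }x\,]\le a^{1+\rho+\varepsilon}.$$

Together these cells fire with probability at most $a^{1-2\delta}$, so they are nearly as selective as $A$ itself. Nothing is assumed about how $A$ is computed. It could be a dense half-space, a cell of a random code, or the output of a trained network.

**Corollary 2.** *Suppose a sequence of tag schemes has $P_{\rm far}\to0$ and exponent tending to $\rho$. Then each unit can be assigned at most $P_{\rm far}^{-o(1)}$ Kenyon cells, each with $o(\log(1/P_{\rm far}))$ inputs and firing probability at most $P_{\rm far}^{1-o(1)}$, with the following property. All but an $o(1)$ fraction of $P_{\rm near}$ comes from events in which one of the shared unit's assigned cells fires on $x$.*

Few inputs, equal positive weights, and a high threshold thus all emerge from optimality alone, with no cost placed on wiring.

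**Discussion.** Earlier analyses of winner-take-all work with Gaussian or approximately Gaussian drives. In that regime, Papadimitriou and Vempala (*6*) obtain overlaps with the exponent $(1-r)/(1+r)$. Litwin-Kumar et al. (*7*) explain small fan-in through the dimension of the representation and the cost of synapses. Our mechanism is different. A very large count usually reflects a very large rate, which survives into the next sniff. A sparse cell fires because of a few such counts. A dense cell fires because of many small fluctuations, which are less reproducible.

The closest hashing results concern finite alphabets. Dubiner (*8*) characterizes optimal bucketing by a variational quantity and attains it with random codes. For binary data, Ahle and Knudsen (*9*) show that thresholds on random subsets of coordinates are optimal. Aamand et al. (*10*) find a saving of order $1/\log(1/\lambda)$ for identifying a half-uniform distribution from few samples. We add a closed form for unbounded counts, its attainment by the fly's circuit, and a structural description of all near-optimal units.

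Several of our tools have precedents:

- Bounding LSH exponents by hypercontractivity is standard (*9, 11*).
- Korzeniowski and Stroock (*12*) showed that for the exponential law, the spectral gap need not determine the hypercontractive constant.
- After reweighting, the inequality in Lemma 1 can be extracted from De Palma's theorem on the norms of the heterodyne measurement in quantum optics (*13*, Theorem 6). We give a short direct proof, with the equality case that we need. The recursion on tails was suggested by an argument of Beigi and Rahimi-Keshari (*14*).
- Lemma 4 follows the compactness strategy of Bianchi and Egnell (*15*).
- Lemma 5 is a form of global hypercontractivity (*16, 17*). On its own, it loses a constant factor per degree. Lemma 4 makes that loss negligible and lets us work at the exact exponent.

Our results assume independent channels and Poisson firing, and optimality is asymptotic. The fly's own numbers ($d=50$, $s=6$, $\kappa=0.05$) lie outside the range of Theorem 1(b). We make no claim about image or word benchmarks, where Gaussian projections can win at equal arithmetic (*18*). The constant in Theorem 2 comes from compactness and is not explicit.

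## References and Notes

1. S. Dasgupta, C. F. Stevens, S. Navlakha, *Science* **358**, 793 (2017).
2. C. F. Stevens, *Proc. Natl. Acad. Sci. U.S.A.* **112**, 9460 (2015).
3. A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, L. Schmidt, *NIPS* (2015).
4. W. F. Kibble, *Sankhyā* **5**, 137 (1941).
5. P. Indyk, R. Motwani, *STOC* (1998).
6. C. H. Papadimitriou, S. S. Vempala, *ITCS* (2019).
7. A. Litwin-Kumar, K. D. Harris, R. Axel, H. Sompolinsky, L. F. Abbott, *Neuron* **93**, 1153 (2017).
8. M. Dubiner, *IEEE Trans. Inf. Theory* **56**, 4166 (2010).
9. T. D. Ahle, J. B. T. Knudsen, *FOCS* (2020).
10. A. Aamand *et al.*, arXiv:2410.23087 (2024).
11. A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten, *SODA* (2017).
12. A. Korzeniowski, D. W. Stroock, *Proc. Amer. Math. Soc.* **94**, 87 (1985).
13. G. De Palma, The Wehrl entropy has Gaussian optimizers, arXiv:1703.02552 (2017).
14. S. Beigi, S. Rahimi-Keshari, A meta logarithmic-Sobolev inequality for phase-covariant Gaussian quantum channels (2023).
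15. G. Bianchi, H. Egnell, *J. Funct. Anal.* **100**, 18 (1991).
16. P. Keevash, N. Lifshitz, E. Long, D. Minzer, arXiv:2103.04604 (2021).
17. N. Keller, N. Lifshitz, O. Marcus, arXiv:2307.01356 (2023).
18. S. Senge, arXiv:2610.09114 (2026).
19. E. Nelson, *J. Funct. Anal.* **12**, 211 (1973).
20. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge Univ. Press, 2014), chapters 8–11.

## Supplement

**Notation and standard facts.** Each count has the geometric law $\mu(n)=(1-q)q^n$, where $q=\lambda/(1+\lambda)$. We also write $\mu$ for its powers. Put
$$\theta=\frac1{1+\omega},\qquad \alpha=\frac{1+\rho}2,\qquad p=\frac1\alpha,\qquad Q=\frac p{p-1}.$$
Then $q^{-\alpha}=1+\theta/\lambda$. Strict concavity of the logarithm gives $\theta<\alpha<1$, so $1<p<2<Q$.

We also have
$$r<p-1. \tag{1}$$
Indeed, $\psi(u)=(1+u)\log(1+u)$ is strictly convex and vanishes at 0, so $\psi(\theta/\lambda)<\theta\psi(1/\lambda)$. This rearranges to $p>1+\omega q$, and $r=\omega^2q\le\omega q$.

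We use two forms of Nelson's theorem (*19, 20*). First, if $\Gamma,\Gamma'$ are standard Gaussian vectors with correlation $c\in[0,1]$, then $\mathbb E F(\Gamma)F(\Gamma')\le\|F\|_{1+c}^2$. Second, a Gaussian polynomial $F$ of degree at most $t$ satisfies $\|F\|_Q\le(Q-1)^{t/2}\|F\|_2$.

Write $G=\sqrt\omega Z+\sqrt{1-\omega}\,Z_1$ and $G'=\sqrt\omega Z+\sqrt{1-\omega}\,Z_2$, with $Z,Z_1,Z_2$ independent standard complex Gaussians. Define
$$Tf(\xi)=\mathbb E[f(x)\mid \xi],\qquad Rf(Z)=\mathbb E[f(x)\mid Z],\qquad K=R^*R.$$
The counts $x,x'$ are conditionally i.i.d. given $Z$, so $\mathbb E f(x)g(x')=\langle Rf,Rg\rangle$.

### A. The bound for all tag schemes

**Lemma 1.** *For nonnegative $f\in L^p(\mu)$ on $\mathbb N$, we have $\|Tf\|_{1/\theta}\le\|f\|_p$, with equality only for constant $f$.*

*Proof.* We first show that if $z,w\ge0$ and $\lambda z+w=1+\lambda$, then
$$\lambda z^\alpha+\theta w^{\alpha/\theta}\le\lambda+\theta, \tag{2}$$
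with equality only at $w=0$ and $w=1$. Equality holds at these two points by substitution. The derivative of the left side in $w$ has the sign of
$$(\alpha/\theta-1)\log w+(1-\alpha)\log z .$$
This expression is strictly concave on $(0,1+\lambda)$. It vanishes at $1$ and, by Rolle's theorem, at some $w_0\in(0,1)$. So the left side of (2) strictly decreases on $(0,w_0)$, increases on $(w_0,1)$, and decreases afterwards. This proves (2).

Suppose that $f$ has finite support. Let $f_i=f(i+\cdot)$, $u_i=Tf_i$, $a_i=\|u_i\|_{1/\theta}$ and $b_i=\|f_i\|_p$. Then $u_i(0)=f(i)$ and $u_i'=\lambda(u_{i+1}-u_i)$. Integration by parts against $e^{-\xi}d\xi$, followed by Hölder's inequality, gives
$$(\lambda+\theta)a_i^{1/\theta}=\theta f(i)^{1/\theta}+\lambda\,\mathbb E\big[u_i^{1/\theta-1}u_{i+1}\big]\le\theta f(i)^{1/\theta}+\lambda a_i^{1/\theta-1}a_{i+1}. \tag{3}$$
Also $b_i^p=(1-q)f(i)^p+qb_{i+1}^p$. If $f_i\ne0$, we can therefore apply (2) with $w=(f(i)/b_i)^p$ and $z=(b_{i+1}/b_i)^p$. Together with (3), this yields
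$$\theta\Big(\frac{f(i)}{b_i}\Big)^{1/\theta}+\lambda\frac{b_{i+1}}{b_i}\ \le\ \lambda+\theta\ \le\ \theta\Big(\frac{f(i)}{a_i}\Big)^{1/\theta}+\lambda\frac{a_{i+1}}{a_i}. \tag{4}$$
Hence $a_{i+1}\le b_{i+1}$ implies $a_i\le b_i$. Both vanish for large $i$, so $a_0\le b_0$. Monotone convergence extends this inequality, and also (3) and (4), to all nonnegative $f\in L^p$.

Suppose that $a_0=b_0>0$. Since $a_1\le b_1$, both inequalities in (4) are equalities for $i=0$. Equality in Hölder's inequality gives $u_1=cu_0$ for a constant $c$. Comparing power series gives $f(n+1)=cf(n)$ for all $n$. Thus $f(0)>0$, and equality in (2) forces $w=z=1$. Hence $c=b_1/b_0=1$. ∎

Nelson's theorem and Lemma 1 give, for real $f$,
$$\|Rf\|_2=\big(\mathbb E\,Tf(\xi)\,Tf(\xi')\big)^{1/2}\le\|Tf\|_{1/\theta}\le\big\|T|f|\big\|_{1/\theta}\le\|f\|_p .$$
By Minkowski's inequality, tensor products of contractions from $L^p$ to $L^2$ are contractions. So in every dimension,
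$$\|Rf\|_2\le\|f\|_p,\qquad\text{and by duality}\qquad\|R^*h\|_Q\le\|h\|_2. \tag{5}$$
In particular, $\Pr[x,x'\in A]\le\mu(A)^{1+\rho}$.

*Proof of Theorem 1(a).* Fix $H$ and let $a_j=\Pr[j\in H(x)]$, so that $\sum_j a_j=k$. By (5) and Jensen's inequality,
$$P_{\rm near}\le\sum_j\frac{a_j}k\,a_j^\rho\le\Big(\sum_j\frac{a_j^2}k\Big)^\rho=P_{\rm far}^{\,\rho}.$$
For random $H$, apply Jensen's inequality once more. ∎

**Lemma 2.** *For $f\in L^2(\mu)$ on $\mathbb N$, we have $\operatorname{Var}(Rf)\le r\operatorname{Var}(f)$.*

*Proof.* The conditional moments $\mathbb E[x'^j\mid\xi']$, $\mathbb E[\xi'^j\mid\xi]$ and $\mathbb E[\xi^j\mid x]$ are polynomials of degree $j$. Their leading coefficients are $\lambda^j$, $\omega^{2j}$ and $(1+\lambda)^{-j}$. So the self-adjoint operator $K$ preserves degree and multiplies the leading coefficient by $r^j$. The orthogonal polynomials of $\mu$ are therefore eigenfunctions with eigenvalues $r^j$. They are complete because $\mu$ has an exponential moment. ∎

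*Proof of Proposition 1.* The inequality $\rho<\rho_G$ is (1). Given the two inputs, the normalized projections are i.i.d. Gaussian pairs whose correlation is the cosine between the transformed inputs. The expected overlap is continuous in this cosine.

By the law of large numbers, the cosine tends to 0 for unrelated inputs. For similar inputs it tends to some $c\in[0,r]$, by Lemma 2. Each unit wins with probability $\kappa$. By Nelson's theorem, in the limit it wins for both similar inputs with probability at most $\kappa^{2/(1+c)}\le\kappa^{1+\rho_G}$. ∎

### B. The fly attains the bound

**Lemma 3.** *Let $\beta_n=e(n+1)q^n$. For integers $n\ge\lambda$, a sum of $j$ independent counts is at least $jn$ with probability at most $\beta_n^j$. For a similar pair, in one channel,*
$$\Pr[x=x'=n]\ge\frac{q^{(1+\rho)n}}{(n+1)(1+\lambda)^2}.$$

*Proof.* The first claim is Chernoff's bound with $z=n/((n+1)q)\ge1$, for which $z^{-n}\mathbb Ez^x\le\beta_n$.

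For the second, let $\Sigma$ be the covariance matrix of $(G,G')$. We have
$$\Pr[x=x'=n]=\frac{\lambda^{2n}}{n!^2}\,\mathbb E\big[|GG'|^{2n}e^{-\lambda(|G|^2+|G'|^2)}\big].$$
The exponential weight has mean $\det(I+\lambda\Sigma)^{-1}\ge(1+\lambda)^{-2}$, and it changes the covariance to $\Sigma(I+\lambda\Sigma)^{-1}$. Call the diagonal and off-diagonal entries of this matrix $v$ and $w$. Their sum is $1/(\lambda+\theta)$. By Wick's formula and Cauchy–Schwarz, the mean of $|GG'|^{2n}$ under the new covariance is
$$n!^2\sum_j\binom nj^2v^{2n-2j}w^{2j}\ \ge\ \frac{n!^2\,(v+w)^{2n}}{n+1}.$$
Finally, $\lambda/(\lambda+\theta)=q^\alpha$. ∎

*Proof of Theorem 1(b).* Let $\ell=\log(1/\kappa)$, so that $\ell/s\to\infty$.

*Similar inputs.* Let $n\ge\lambda$ be the least integer with $\beta_n\le\kappa^{1/s}/8$. Then $q^{sn}=\kappa^{1+o(1)}$ and $(n+1)^s=\kappa^{-o(1)}$. Fix a cell and its input set $S$. Condition on the event that $x_i=x_i'=n$ for all $i\in S$. By Lemma 3, this event has probability at least $\kappa^{1+\rho+o(1)}$.

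Any other cell shares a random number $J$ of inputs with $S$, and $\mathbb E\binom Ji\le\binom si(s/d)^i$. Its sum on $x$ reaches $sn$ with probability at most
$$\mathbb E\beta_n^{s-J}\le\beta_n^s\,\mathbb E(1+1/\beta_n)^J\le(\beta_n+s/d)^s\le\kappa/4 .$$
By Markov's inequality, $k$ or more other cells reach $sn$ on $x$ with probability at most $1/4$. The same holds for $x'$. So our cell is in both tags with conditional probability at least $1/2$. Summing over cells gives $P_{\rm near}\ge\kappa^{\rho+o(1)}$.

*Unrelated inputs.* Let $n_0$ be the largest integer with $q^{n_0}\ge32(\ell/s)\kappa^{1/s}$. Then $n_0\to\infty$ and $\beta_{n_0}^s=\kappa^{1+o(1)}$. The number of channels with $x_i''\ge n_0$ is binomial with mean $D=dq^{n_0}\ge256\ell$. It is at least $D/2$ except with probability $e^{-D/8}\le\kappa$.

Given such an $x''$, each cell independently has all its inputs among these channels with probability at least
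$$\Big(\frac{D/2-s}d\Big)^s\ge(q^{n_0}/4)^s\ge(8\ell/s)^s\kappa\ge8\ell\kappa .$$
So at least $k$ cells do, except with probability $e^{-\ell k}\le\kappa$. Outside an event of probability at most $2\kappa$, every winner for $x''$ therefore has sum at least $sn_0$.

On the other hand, given $M$ and $x$, each cell in $H(x)$ reaches $sn_0$ on $x''$ with probability at most $\beta_{n_0}^s$. Hence $P_{\rm far}\le2\kappa+\beta_{n_0}^s=\kappa^{1+o(1)}$.

Part (a) supplies the reverse inequality for both estimates. ∎

*Proof of Corollary 1.* By Theorem 1(b), there is a fixed circuit with $k=1$ and $d_0$ channels whose exponent is below $\min(1,\rho+\varepsilon/2)$. Apply independent copies to $\lfloor d/d_0\rfloor$ disjoint blocks of channels. Each input becomes a word listing the winners.

Since $d/\log N\to\infty$, Hoeffding's inequality and a union bound give the following with probability $1-o(1)$. The query's word agrees with its partner's in a fraction at least $P_{\rm near}-o(1)$ of positions. It agrees with every other word in a fraction at most $P_{\rm far}+o(1)$. Reading a random position is thus a hash with these collision probabilities. The construction of (*5*) turns it into a search structure with $O(N^{\rho+\varepsilon})$ tables and the stated costs. ∎

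### C. The structure of near-optimal units

We first strengthen (5) without changing $p$. This will force a near-optimal unit to have its collisions in components that involve few channels. We then extract a single set of channels from those components.

**Lemma 4.** *There is $\gamma=\gamma(\lambda,\omega)>1$ such that every real $f\in L^p(\mu)$ on $\mathbb N$ satisfies*
$$(\mathbb Ef)^2+\gamma\operatorname{Var}(Rf)\le\|f\|_p^2 .$$

*Proof. Step 1: tails.* Let $\eta_\tau$ be the supremum of $\|Rf\|_2$ over functions with $\|f\|_p\le1$ that vanish below $\tau$. We claim that $\eta_\tau\to0$ as $\tau\to\infty$.

Put $\varphi_n=\mu(n)^\alpha f(n)$ and $\pi_n(u)=e^{-u}u^n/n!$. Since $q^{-\alpha}=1+\theta/\lambda$,
$$Tf(\xi)=(1+\lambda)^\alpha e^{\theta\xi}\sum_n\varphi_n\,\pi_n\big((\lambda+\theta)\xi\big).$$
Let $F=\sum_n|\varphi_n|^p\pi_n$. Then $\int_0^\infty F\le1$, and $F\le\tau^{-1/2}$ by Stirling's bound. Jensen's inequality gives $|\sum_n\varphi_n\pi_n|\le F^\alpha$. Therefore
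$$\|Tf\|_{1/\theta}^{1/\theta}\le C\int_0^\infty F^{\alpha/\theta}\le C\tau^{-(\alpha/\theta-1)/2},$$
which proves the claim.

*Step 2: compactness.* If the lemma fails, there are functions $f_j$ with $\|f_j\|_p=1$ that violate it for $\gamma=1+1/j$. Then $\|Rf_j\|_2\to1$. Pass to a subsequence converging pointwise to some $f$, which has $\|f\|_p\le1$. By Step 1, $Rf_j\to Rf$ in $L^2$, so $\|Rf\|_2=1$.

The equality case of Lemma 1 gives $|f|\equiv1$. Then $\operatorname{Var}(Rf)=\operatorname{Var}(f)$, so $f$ is constant by Lemma 2. Pointwise convergence and equality of norms imply $f_j\to f$ in $L^p$.

Write $f_j/\mathbb Ef_j=1+g_j$. Then $\mathbb Eg_j=0$, $\|g_j\|_p\to0$, and
$$(1+1/j)\|Rg_j\|_2^2>\Delta_j:=\|1+g_j\|_p^2-1\ge0. \tag{6}$$

*Step 3: near a constant.* Fix $\tau$ and split $g_j=u_j+v_j$ into its parts on $[0,\tau)$ and $[\tau,\infty)$. Then $u_j\to0$ uniformly.

The function $\Phi(t)=|1+t|^p-1-pt$ is asymptotic to $p(p-1)t^2/2$ at 0. It is everywhere at least a positive multiple of $\min(t^2,|t|^p)$. Splitting according to whether $|v|\le1$ shows that $\|v\|_p^2\le2\,\mathbb E\min(v^2,|v|^p)$ whenever $\|v\|_p\le1$. So, with $c>0$ independent of $\tau$,
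$$\Delta_j\ge\tfrac2p\,\mathbb E\Phi(g_j)\ge(p-1-o(1))\|u_j\|_2^2+c\|v_j\|_p^2 .$$
Since $Rg_j$ has mean zero, Lemma 2 and Step 1 give $\|Rg_j\|_2\le\sqrt r\,\|u_j\|_2+\eta_\tau\|v_j\|_p$. By Cauchy–Schwarz,
$$\|Rg_j\|_2^2\le\Big(\frac r{p-1}+\frac{\eta_\tau^2}c+o(1)\Big)\Delta_j .$$
By (1), the limit of this factor is below 1 for large $\tau$. This contradicts (6). ∎

On a product space, let $E_i$ average over coordinate $i$ and put $L_S=\prod_{i\in S}(I-E_i)$. The functions $f^{=S}=L_S\prod_{i\notin S}E_i f$ are the orthogonal Efron–Stein components of $f$, and $L_Sf=\sum_{U\supseteq S}f^{=U}$. A function has *degree* at most $t$ if its components with $|S|>t$ vanish. We write $R_S$ and $K_S$ for the operators acting only on the coordinates in $S$. These operators and their adjoints commute with every $E_i$.

Lemma 4 says that $f\mapsto\mathbb Ef+\sqrt\gamma\,(Rf-\mathbb Ef)$ is a contraction from $L^p$ to $L^2$. Taking tensor powers gives
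$$\sum_S\gamma^{|S|}\|Rf^{=S}\|_2^2\le\|f\|_p^2 . \tag{7}$$

Write $\|F\|_{u,S}=(\mathbb E_w\|F(w,\cdot)\|_2^u)^{1/u}$, where $w$ denotes the coordinates in $S$. Applying (5) on $S$ and using Minkowski's inequality gives
$$\|R_SF\|_2\le\|F\|_{p,S},\qquad\|R_S^*F\|_{Q,S}\le\|F\|_2 . \tag{8}$$

**Lemma 5** (after *16, 17*). *There is $C=C(Q)$ such that every bounded $g$ of degree at most $t$ satisfies*
$$\|g\|_Q^Q\le C^t\sum_{|S|\le t}\|L_Sg\|_{Q,S}^Q .$$

*Proof.* By Taylor's theorem, there is $C_0\ge1$ such that for real $b$ and mean-zero $v$,
$$\mathbb E|b+v|^Q\le|b|^Q+C_0|b|^{Q-2}\|v\|_2^2+C_0\,\mathbb E|v|^Q .$$
Let $W$ be the linear map that fixes constants and sends an orthonormal basis of mean-zero functions to independent centered Gaussians of variance $C_0$. The first two terms on the right sum to at most $(b^2+C_0\|v\|_2^2)^{Q/2}\le\mathbb E|b+Wv|^Q$. Applying this in each coordinate in turn, with fresh Gaussians, gives
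$$\|g\|_Q^Q\le\sum_SC_0^{|S|}\,\|W_{S^c}L_Sg\|_Q^Q .$$
Terms with $|S|>t$ vanish. For fixed $w\in\mathbb N^S$, the function $W_{S^c}L_Sg(w,\cdot)$ is an $L^2$ limit of Gaussian polynomials of degree at most $t$. By Nelson's theorem, its $Q$-norm is at most $(C_0(Q-1))^{t/2}\|L_Sg(w,\cdot)\|_2$. ∎

**Lemma 6.** *Let $0<\varepsilon\le1/2$ and $0<a=\mu(A)\le e^{-1/\varepsilon}$. Suppose that $\Pr[x,x'\in A]\ge a^{1+\rho+\varepsilon}$. Then there is a Kenyon cell $B$ with at most $C\varepsilon\log(1/a)$ inputs such that*
$$\mu(B)\le a^{1-C\varepsilon\log(1/\varepsilon)},\qquad\mu(A\cap B)\ge a^{1+C\varepsilon},$$
*where $C=C(\lambda,\omega)$.*

*Proof.* Let $f=\mathbf 1_A$ and $\ell=\log(1/a)$. Write $X\gtrsim Y$, or $Y\lesssim X$, for $X\ge e^{-C\varepsilon\ell}Y$ with some $C=C(\lambda,\omega)$. Since $\varepsilon\ell\ge1$, this notation absorbs constant factors.

*Step 1: low degree.* Let $t=\lceil(\varepsilon\ell+\log2)/\log\gamma\rceil=O(\varepsilon\ell)$ and $h=\sum_{|S|\le t}f^{=S}$. By (7), the omitted components contribute at most $\gamma^{-t}a^{2\alpha}\le a^{2\alpha+\varepsilon}/2$ to $\|Rf\|_2^2$. Hence
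$$a^{2\alpha+\varepsilon}/2\le\|Rh\|_2^2\le a^{2\alpha}.$$
The function $g=Kh$ is bounded and has degree at most $t$. We have $\|Rh\|_2^2=\langle f,g\rangle\le a^\alpha\|g\|_Q$, so $\|g\|_Q\gtrsim a^\alpha$.

*Step 2: one set of channels.* Put $c_S=\|R_SK_{S^c}L_Sh\|_2$. By (8), $\|L_Sg\|_{Q,S}\le c_S$. Also $c_S\le\|L_SRh\|_2$, and each component of $Rh$ occurs in at most $2^t$ of the functions $L_SRh$. So $\sum_Sc_S^2\le2^ta^{2\alpha}$. Lemma 5 now gives
$$a^{\alpha Q}\lesssim\sum_{|S|\le t}c_S^Q\lesssim a^{2\alpha}\max_{|S|\le t}c_S^{Q-2}.$$
Since $Q>2$, some $S$ with $|S|\le t$ has $c_S\gtrsim a^\alpha$.

The function $L_Sh$ is a sum of some of the components of $f$, and $R_SK_{S^c}$ keeps distinct components orthogonal. With (8), this gives
$$a^\alpha\lesssim c_S\le\|R_SK_{S^c}f\|_2\le\|K_{S^c}f\|_{p,S}. \tag{9}$$

*Step 3: these channels predict $A$.* For $w\in\mathbb N^S$, let $\pi(w)=\Pr[x\in A\mid x_S=w]$. The function $K_{S^c}f(w,\cdot)$ has $L^1$ norm $\pi(w)$. By (5), its $L^Q$ norm is at most $\pi(w)^\alpha$. Since $1<2<Q$ and $\alpha<1$, interpolation bounds its $L^2$ norm by $\pi(w)^{\alpha(1+c)}$ for some $c=c(\lambda,\omega)>0$. So (9) gives
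$$\mathbb E\pi^{1+c}\gtrsim a,\qquad\text{while}\qquad\mathbb E\pi=a .$$
Define $\sigma$ by $\sigma^c=\mathbb E\pi^{1+c}/(2a)$, so that $\sigma\gtrsim1$. Let $Y=\{w:\pi(w)\ge\sigma\}$. Points outside $Y$ contribute at most $\sigma^ca$ to $\mathbb E\pi^{1+c}$, which is half of the total. Since $\pi\le1$,
$$\Pr[x\in A,\ x_S\in Y]\ge\mathbb E[\pi^{1+c}\mathbf 1_Y]\gtrsim a. \tag{10}$$

*Step 4: the threshold.* Let $b=\min_{w\in Y}\sum_iw_i$ and $B=\{x:\sum_{i\in S}x_i\ge b\}$. By (10), $\mu(A\cap B)\gtrsim a$. For a minimizing $w$,
$$a\ge\sigma\mu(w)=\sigma(1-q)^{|S|}q^b,$$
so $q^b\lesssim a$. Chernoff's bound with $z=q^{-(1-\varepsilon)}$, and the inequality $1-q^\varepsilon\ge\varepsilon(1-q)$, give
$$\mu(B)\le q^{(1-\varepsilon)b}\Big(\frac{1-q}{1-q^\varepsilon}\Big)^{|S|}\le q^{(1-\varepsilon)b}\varepsilon^{-t}\le a^{1-C\varepsilon\log(1/\varepsilon)}.\qquad∎$$

*Proof of Theorem 2.* Start with $A'=A$. Suppose that $\Pr[x,x'\in A']>a^{1+\rho+2\varepsilon}$. By (5), the measure $a'=\mu(A')$ lies between $a^{1+2\varepsilon}$ and $a$. So Lemma 6 applies to $A'$ with parameter $2\varepsilon$. For a suitable $C$ in the definition of $\delta$, it gives a cell of the required size and firing probability that covers a part of $A'$ of measure at least $a^{1+\delta}$. Remove this part and repeat.

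The process stops after at most $a^{-\delta}$ steps. At that point,
$$\Pr[x\in A',\ x'\in A]\le\|R\mathbf 1_{A'}\|_2\,\|R\mathbf 1_A\|_2\le a^{\alpha+\varepsilon}a^\alpha=a^{1+\rho+\varepsilon}.\qquad∎$$

*Proof of Corollary 2.* Write $P=P_{\rm far}$ and $P_{\rm near}=P^{\rho+\eta}$, where $0\le\eta\to0$. Choose $\varepsilon\to0$ with $\eta=o(\varepsilon)$ and $\varepsilon\log(1/P)\to\infty$. Let $a_j=\Pr[j\in H(x)\mid H]$, so that $\sum_ja_j=k$ and $\mathbb E\sum_ja_j^2=kP$.

By (5), units with $a_j<P^{1+\varepsilon}$ contribute at most $P^{\rho+\rho\varepsilon}$ to $P_{\rm near}$. Units with $a_j>P^{1-\varepsilon}$ contribute at most
$$P\cdot P^{-(1-\varepsilon)(1-\rho)}=P^{\rho+(1-\rho)\varepsilon}.$$
Assign no cells to these two groups, and apply Theorem 2 to every other unit. The uncovered collisions of those units contribute at most
$$\tfrac1k\,\mathbb E\sum_{j:\,a_j\le P^{1-\varepsilon}}a_j^{1+\rho+\varepsilon}\le P^{(1-\varepsilon)(\rho+\varepsilon)}=P^{\rho+(1-\rho-\varepsilon)\varepsilon}.$$
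Since $0<\rho<1$, all three contributions are $o(P_{\rm near})$. ∎
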